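\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage{algpseudocode,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}{\noindent\emph{Proof: }}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{\LARGE\bf Three Inputs Globally Identify Every Fully Measured\\ 3-Connected Planar Consensus Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many inputs are needed to identify the edge weights of a consensus network whose graph is known and contains cycles. The guarantee must hold for every positive weight vector, including those that make the network uncontrollable. When all nodes are measured, we prove that any three inputs on a common face suffice for every 3-connected planar graph. Equivalently, three such sensors suffice when all nodes are excited. The known zero forcing condition can require a linear number of both on these graphs. We then give an input placement algorithm for every connected planar graph. For arbitrary connected graphs with at most three inputs and full measurement, we derive a necessary and sufficient condition for identifiability to hold under all edge subdivisions and all known node capacities. When the graph with its $k$ inputs joined pairwise is $k$-connected, the condition selects trees for $k=1$, series-parallel graphs for $k=2$, and graphs without a $K_5$ minor for $k=3$. Examples show that a 3-connected graph that is one edge away from planar can need a linear number of inputs.
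\end{abstract}

\section{Introduction}

Models of power grids, thermal systems and other diffusively coupled networks have to be fitted to measured responses. The interconnection graph is usually known, but the coupling strengths are not. Since the experiment is designed before these strengths are known, one wants a design that determines them whatever they turn out to be.

Nabavi, Chakrabortty and Khargonekar \cite{nck} gave such a design for consensus networks on trees. It uses one input and as many sensors as there are non-input leaves. They left graphs with general cycles as an open direction. For these graphs the difficulty begins before any sensor is chosen. Consider a triangle driven at node 1, with $w_{12}=w_{13}=1$. Its transfer functions are
\begin{equation}
\frac{X_1}{U}=\frac{s+1}{s(s+3)},\qquad
\frac{X_2}{U}=\frac{X_3}{U}=\frac{1}{s(s+3)}
\label{eq:triangle}
\end{equation}
for every value of $w_{23}$. No set of sensors can reveal that weight. The first question for a graph with cycles is therefore where the inputs must be placed so that a globally identifying set of sensors exists at all.

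We study this question by allowing every node to be measured. By symmetry of the model, it is the same as the sensor placement problem with every node excited. The results are as follows.
\begin{itemize}
\item Any three inputs on a common face of a 3-connected planar graph identify all positive weights (Theorem~\ref{th:three}).
\item Every connected planar graph is identifiable from at most $1+\beta_2+\beta_3$ inputs, where $\beta_2$ counts its blocks with a cycle and $\beta_3$ its 3-connected components (Theorem~\ref{th:alg}).
\item On any connected graph with at most three inputs, identifiability holds for all subdivisions and all known node capacities exactly when one obstruction, which generalizes \eqref{eq:triangle}, is absent. The same criterion is exact for two classes with arbitrarily many inputs (Theorem~\ref{th:iff}).
\end{itemize}
In these identifiable cases, the sensors can be reduced to a number proportional to the total of inputs, leaves and independent cycles (Proposition~\ref{pr:sensors}). They cannot be reduced to $o(n)$ on all 3-connected planar graphs with $n$ nodes (Proposition~\ref{pr:both}).

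Earlier graph conditions that hold for all weights work by propagating knowledge from node to node. Sufficient conditions for one input appear in \cite{nck,nc}. Van Waarde, Tesi and Camlibel \cite{wtc} proved identifiability on any graph when the nodes that are both excited and measured form a zero forcing set. Zero forcing is also used in \cite{mw} to recover node coefficients. The condition of \cite{wtc} can use fewer sensors than ours, but it implies controllability, which can take $(n-8)/3$ inputs on a 3-connected planar graph (Proposition~\ref{pr:control}). With full measurement, controllability makes identification immediate, so the difficulty here lies entirely in the uncontrollable weights. Sensor placement under full excitation is studied in \cite{hgb,wtc2} for directed networks with an arbitrary transfer function on each edge. There the number of sensors is at least the largest out-degree. Planarity also governs the static boundary problem for resistor networks \cite{cim} and the nondegeneracy of interior fields in two-dimensional conductors \cite{an}.

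Several of our tools come from other subjects. The argument that turns the signs of a solution into a forbidden minor follows Tutte \cite{tutte} and van der Holst \cite{holst}. A related hierarchy of forests, series-parallel graphs and clique sums of planar graphs occurs in \cite{hls}, and sign-balance conditions are used for controllability in \cite{mhm}. The difference of two indistinguishable Laplacians is a self-stress in the sense of rigidity theory, where splitting a stress along a small cut is standard. Excluded minors are known to rule out stresses in generic configurations \cite{nevo}, but the configurations that arise here are not generic. Our main step is a high-frequency limit that confines three independent responses to the outer cycle of a stress, where a three-term recurrence leaves room for only two.

Sections~\ref{s:pre} and~\ref{s:prob} fix the notation and the problem. Section~\ref{s:planar} treats planar graphs, and Section~\ref{s:iff} derives the necessary and sufficient condition. Sections~\ref{s:ex} and~\ref{s:near} contain examples and lower bounds, and Section~\ref{s:con} concludes.

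\section{Preliminaries}
\label{s:pre}

Throughout, $G=(V,E)$ is a simple connected graph with $n$ nodes, and $S\subseteq V$ is a nonempty set of \emph{inputs}. For positive weights $W=(w_{uv})_{uv\in E}$, the Laplacian $L(W)$ has entry $-w_{uv}$ on each edge, zero on each non-edge, and zero row sums.

A node set is \emph{connected} if it induces a connected subgraph. To \emph{complete} a set is to add all missing edges within it. A \emph{block} is a maximal 2-connected subgraph or a bridge. A \emph{subdivision} replaces some edges, possibly none, by paths. A \emph{$K_r$ minor} consists of $r$ disjoint connected sets, any two of which are joined by an edge. The pair $(G,S)$ is \emph{circular planar} if $G$ can be drawn in a closed disc without crossings and with $S$ on the boundary. This holds when $S$ lies on one face of a plane graph.

For $U\subseteq V$, let $N(U)$ be the set of nodes outside $U$ with a neighbor in $U$. Call $U$ \emph{free} if it is nonempty and contains no input, and put
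\[
\kappa=\kappa(G,S)=\min\{|N(U)|:\ U\text{ free}\},
\]
with $\kappa=\infty$ if $S=V$. Otherwise $1\le\kappa\le|S|$, and the minimum is attained by a connected set. If $|S|=k<n$ and completing $S$ makes $G$ $k$-connected, then $\kappa=k$.

We use Menger's theorem in the following form.
\begin{itemize}
\item[(M)] If $\kappa\ge k$ and $|Z|\ge k$, there are $k$ disjoint paths from $Z$ to $S$, each meeting $Z$ only in its first node.
\end{itemize}
Otherwise fewer than $k$ nodes would meet all such paths. After deleting them, a remaining node of $Z$ would lie in a free component with fewer than $k$ neighbors.

\section{Problem Formulation}
\label{s:prob}

We consider the consensus model
\begin{equation}
D\dot x=-L(W)x+Bu,\qquad y=Cx,\qquad x(0)=0.
\label{eq:model}
\end{equation}
The columns of $B$ are the unit vectors $e_a$, $a\in S$. The matrix $D=\mathrm{diag}(d_v)$ contains known positive \emph{node capacities}. The model of \cite{nck} has $D=I$ and $|S|=1$. Unless stated otherwise we take $C=I$, so that the transfer matrix is
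\[
X(s)=(sD+L(W))^{-1}B .
\]
Its transpose is the transfer matrix of the same network with all nodes excited and with sensors on $S$. Every result for $C=I$ therefore has this second reading.

\begin{definition}
The pair $(G,S)$ is \emph{globally identifiable} for a given $D$ if $W\mapsto X(s)$ is injective on the set of all positive weight vectors (cf.\ \cite{gg,nck}). It is \emph{identifiable under subdivision} if $(G',S)$ is globally identifiable for every subdivision $G'$ of $G$ and all positive capacities on $G'$.
\end{definition}

The second notion asks for a placement that works however many intermediate nodes lie along each line. The following configuration obstructs it.

\begin{definition}
A \emph{twin pair} of $(G,S)$ consists of two disjoint, connected, free sets $U_+,U_-$ that are joined by an edge, such that every other node has neighbors in both sets or in neither.
\end{definition}

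In \eqref{eq:triangle}, the sets $\{2\}$ and $\{3\}$ form a twin pair.

Our proofs eliminate nodes, which makes the weights depend on $s$. We therefore work over the field $\F=\R(s)$, ordered by declaring $f>0$ if $f(s)>0$ for all large real $s$. All limits are taken as $s\to+\infty$. A symmetric matrix $M\in\F^{V\times V}$ is \emph{admissible} for $G$ if
\begin{itemize}
\item $M_{vv}\to+\infty$ for every node $v$;
\item $M_{uv}<0$, with a finite limit, for every edge $uv$;
\item all other entries are zero.
\end{itemize}
The matrix $sD+L(W)$ is admissible. By the Neumann series, every principal submatrix $M_{KK}$ of an admissible matrix has an inverse that is entrywise nonnegative and tends to zero. The inverse is entrywise positive if $K$ is connected.

The \emph{response space} is the column span of $M^{-1}B$, that is,
\[
\X=\X(M,S)=\{x\in\F^V:\ (Mx)_v=0\ \text{ for } v\notin S\}.
\]

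\begin{definition}
A \emph{stress} for $(M,S)$ is a real symmetric matrix $\Delta$, with zero off-diagonal entries on all non-edges, such that $\Delta\X=0$. The pair $(G,S)$ is \emph{stress-free} if, for every admissible $M$, the only stress is zero. A set $T$ is \emph{independent} if, for every admissible $M$, the restriction map $\X\to\F^T$ is onto. An edge is independent if the set of its two ends is.
\end{definition}

Independence thus refers to the responses at the nodes, and not to adjacency. Every single node is independent, because $\X$ contains a positive vector.

\section{An Input Placement Algorithm for Planar Networks}
\label{s:planar}

\subsection{Supporting Lemmas}

\begin{lemma}
\label{le:basic}
A stress-free pair is globally identifiable for every $D$. In any stress, the row of an input is zero, and so is any row with no nonzero off-diagonal entry. In particular, $(G,S)$ is stress-free if $n\le|S|+1$.
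\end{lemma}

\pf If $W$ and $W'$ give the same $X$, then $(L(W')-L(W))X=0$. Hence $L(W')-L(W)$ is a stress for $M=sD+L(W)$, which proves the first claim.

Let $a\in S$ and $U=V\setminus S$. The vector with $x_S=e_a$ and $x_U=-M_{UU}^{-1}M_{US}e_a$ lies in $\X$ and tends to $e_a$. So $\Delta e_a=0$. A row whose only possible nonzero entry is diagonal must vanish, since it annihilates a positive vector. \done

\begin{lemma}
\label{le:sign}
Let $M$ be admissible, $x\in\F^V$ and $f=Mx$.
\begin{itemize}
\item[(a)] Every component of $\{v:x_v>0\}$, and of $\{v:x_v<0\}$, meets the support of $f$.
\item[(b)] If $x_v=f_v=0$, then $v$ has neighbors in both of these sets or in neither.
\end{itemize}
\end{lemma}

\pf Let $K$ be a positive component with $f_K=0$. Then $x_K=-M_{KK}^{-1}M_{K,N(K)}x_{N(K)}\le0$, because $x_{N(K)}\le0$. This is a contradiction, and the negative case is symmetric. Part (b) follows from $\sum_{u\ne v}M_{vu}x_u=0$. \done

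\begin{lemma}
\label{le:clique}
Suppose $(G,S)$ has no twin pair. Let $T$ be a clique such that no free set $U$ meeting $T$ has $N(U)\subseteq T$. Then $T$ is independent. In particular, every clique with at most $\kappa$ nodes is independent.
\end{lemma}

\pf Otherwise, for some admissible $M$, a nonzero $f$ supported on $T$ is orthogonal to $\X$. Then $x=M^{-1}f$ is nonzero and vanishes on $S$. Let $U_+$ and $U_-$ be its positive and negative sets. By Lemma~\ref{le:sign}(a), all their components meet the clique $T$. Hence each set is connected or empty.

If both are nonempty, they are joined by an edge of $T$. Every remaining node of $T$ is adjacent to both, and Lemma~\ref{le:sign}(b) applies to every remaining node outside $T$. This gives a twin pair. If only one is nonempty, Lemma~\ref{le:sign}(b) puts its neighborhood inside $T$. Both conclusions are excluded.

For the last claim, a set $U$ meeting $T$ with $N(U)\subseteq T$ has $|N(U)|<|T|$. \done

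\begin{lemma}
\label{le:minor}
If $\kappa\ge k$ and $(G,S)$ has a twin pair, then completing some set of $k$ inputs produces a graph with a $K_{k+2}$ minor.
\end{lemma}

\pf Apply (M) to $Z=N(U_+\cup U_-)$. The paths avoid $U_+\cup U_-$, since they could leave this set only through $Z$. Each starts at a node adjacent to both $U_+$ and $U_-$. Once their last nodes are completed, the $k$ paths and the two sets form the minor. \done

\begin{lemma}
\label{le:cut}
Let $\Delta=\Delta_1+\Delta_2$ be a stress, where $\Delta_i$ is real, symmetric and supported on $V_i\times V_i$. If $T=V_1\cap V_2$ is independent, there is a real symmetric $\Theta$ supported on $T\times T$ such that
\[
(\Delta_1-\Theta)\X=(\Delta_2+\Theta)\X=0 .
\]
\end{lemma}

\pf Let $\mathcal K$ be the real kernel of $\Delta$. Its $\F$-span contains $\X$, so $\mathcal K\to\R^T$ is onto. For $x\in\mathcal K$, the vector $\Delta_1x=-\Delta_2x$ is supported on $T$. The symmetric form $y^\top\Delta_1x$ on $\mathcal K$ therefore depends only on $y_T$ and $x_T$, and equals $y^\top\Theta x$ for some $\Theta$ as stated. For $x\in\mathcal K$, the vector $(\Delta_1-\Theta)x$ is supported on $T$ and orthogonal to $\mathcal K$. Hence it is zero, and both identities follow. \done

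A \emph{split} $(K,T)$ of $G$ consists of a nonempty set $T$ and a nonempty union $K$ of components of $G-T$, each having neighborhood exactly $T$. Its \emph{pieces} are $G_1=G-K$ and $G_2=G[K\cup T]$, each with $T$ completed.

\begin{lemma}
\label{le:glue}
Let $(K,T)$ be a split, $\emptyset\ne S_1\subseteq V\setminus K$, $S_2\subseteq K$ and $S=S_1\cup S_2$. Suppose $T$ is independent in $(G_1,S_1)$. Then every set that is independent in $(G_1,S_1)$ or in $(G_2,T\cup S_2)$ is independent in $(G,S)$. If these two pairs are stress-free, so is $(G,S)$.
\end{lemma}

\pf Let $M$ be admissible for $G$, let $V_1=V\setminus K$, and put
\[
M_1=M_{V_1V_1}-M_{V_1K}M_{KK}^{-1}M_{KV_1}.
\]
The subtracted matrix is supported on $T\times T$, is positive there, and tends to zero. So $M_1$ is admissible for $G_1$. Moreover, $\X(M_1,S_1)$ is the restriction of $\X(M,S_1)\subseteq\X(M,S)$ to $V_1$.

Let $M_2$ be the principal submatrix of $M$ on $K\cup T$, with $-1$ placed on each added edge. It is admissible for $G_2$. Given $z\in\X(M_2,T\cup S_2)$, let $f$ equal $M_2z$ on $K$ and zero elsewhere, so that $f$ is supported on $S_2$. By independence of $T$, we can add an element of $\X(M,S_1)$ to $M^{-1}f$ to obtain $x\in\X(M,S)$ with $x_T=z_T$. Since $(Mx)_K=f_K$ and $M_{KK}$ is invertible, $x_K=z_K$.

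Thus every response of either piece is the restriction of a response of $(M,S)$. This proves the first claim. By Lemma~\ref{le:cut}, it also shows that each stress for $(M,S)$ is the sum of a stress for $(M_1,S_1)$ and a stress for $(M_2,T\cup S_2)$. \done

\subsection{Main Result}

\begin{theorem}
\label{th:three}
Let $(G,S)$ be circular planar with $\kappa\ge3$. Then it has no twin pair, every edge is independent, and it is stress-free.

In particular, let $G$ be 3-connected and planar, and let $S$ be any three nodes of one face. With all nodes measured, \eqref{eq:model} is globally identifiable for every known $D$.
\end{theorem}

\pf Completing three inputs preserves planarity, since the new edges can be drawn outside the disc. By Lemma~\ref{le:minor} there is no twin pair, and by Lemma~\ref{le:clique} every edge is independent.

Fix an admissible $M$ and suppose a nonzero stress exists. The \emph{support graph} $H$ of a stress $\Delta$ consists of the edges $uv$ with $\Delta_{uv}\ne0$ and their ends. By Lemma~\ref{le:basic}, all rows of $\Delta$ outside $H$ vanish. Choose $\Delta\ne0$ so that $H$ has as few edges as possible.

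\smallskip\noindent{\bf Step 1: The outer boundary of $H$ is a chordless cycle.}
Suppose $H$ is the union of edge-disjoint subgraphs $H_1,H_2$, each with a node not in the other. Suppose their common node set $T$ is empty, a single node, or the two ends of an edge of $H$. Lemma~\ref{le:cut} then gives a stress $\Delta_1-\Theta$ whose support graph lies in $H$. It agrees with $\Delta$ in the row of a node outside $H_2$, and it vanishes in the row of a node outside $H_1$. This contradicts minimality.

Also, $H$ is not a single edge, since edges are independent. So $H$ is 2-connected, and its outer face is bounded by a cycle $\Gamma$. A chord of $\Gamma$ in $H$ would divide $H$ in the manner just excluded. Hence the nonzero off-diagonal entries of $\Delta_{\Gamma\Gamma}$ are exactly those on the edges of $\Gamma$. A vector in its kernel obeys a three-term recurrence around $\Gamma$ and is determined by two consecutive entries. Therefore
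\begin{equation}
\dim\ker\Delta_{\Gamma\Gamma}\le2 .
\label{eq:two}
\end{equation}

\noindent{\bf Step 2: Three responses are linearly independent on $\Gamma$.}
By (M), choose disjoint paths $R_1,R_2,R_3$ from $\Gamma$ to $S$. Let $S'$ be the set of their last nodes, and let $G'$ be the planar graph obtained by completing $S'$. The space $\X(M,S')\subseteq\X$ has dimension three. We claim that none of its nonzero elements vanishes on $\Gamma$.

Suppose $x$ does, and let $U_+,U_-$ be its positive and negative sets. By Lemma~\ref{le:sign}(a), all their components meet $S'$. Let $R_i'$ be the longest initial segment of $R_i$ on which $x=0$. Since $x$ is nonzero somewhere on $S'$, at least one $R_i'$ is shorter than $R_i$. The last node of any such segment is outside $S'$ and has a nonzero neighbor. By Lemma~\ref{le:sign}(b), it is adjacent to both $U_+$ and $U_-$.

Both sets are thus nonempty, and in $G'$ they are connected and joined by an edge. If $R_i'=R_i$, its last node is in $S'$ and is again adjacent to both sets in $G'$. Partition $\Gamma$ into three arcs, each containing the first node of one $R_i$, and attach $R_i'$ to the corresponding arc. The resulting three sets, together with $U_+$ and $U_-$, form a $K_5$ minor of $G'$. This contradicts planarity and proves the claim.

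\smallskip\noindent{\bf Step 3: The high-frequency limit.}
Let the columns of $Y\in\F^{V\times3}$ be a basis of $\X(M,S')$. By Step~2, $Y_\Gamma$ has rank three. Choose three rows $\Gamma_0\subseteq\Gamma$ that maximize $|\det Y_{\Gamma_0}|$ in the order of $\F$, and replace $Y$ by $YY_{\Gamma_0}^{-1}$. By Cramer's rule, all entries of $Y_\Gamma$ now have absolute value at most one. So $Y_\Gamma$ tends to a real matrix $Q$. It has rank three because $Q_{\Gamma_0}=I$.

Let $J$ be the set of nodes of $G$ strictly inside $\Gamma$. It contains no input, and $N(J)\subseteq\Gamma$. Hence
\[
Y_J=-M_{JJ}^{-1}M_{J\Gamma}Y_\Gamma\longrightarrow0 .
\]
All nodes of $H$ lie in $\Gamma\cup J$, so $\Delta Y=0$ gives
\[
\Delta_{\Gamma\Gamma}Y_\Gamma+\Delta_{\Gamma J}Y_J=0 .
\]
In the limit, $\Delta_{\Gamma\Gamma}Q=0$. This contradicts \eqref{eq:two}. \done

\noindent{\bf Remark:} In a stress-free pair, $W$ is the only real solution of the linear equations $L(W)X=B-sDX$, so it can be recovered by linear least squares. A stress may have any diagonal, so unknown self-loop weights are identified as well. This covers the matrix class of \cite{wtc}. The conclusion also holds if each $d_vs$ is replaced by a known rational function that tends to $+\infty$, such as $m_vs^2+d_vs$ in the linearized swing equation.

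\subsection{Arbitrary Planar Graphs}

A 2-connected graph that is neither a triangle nor 3-connected has a separating pair $T$. Splitting off one component at $T$ gives two smaller 2-connected graphs. Both are minors of the original, so planarity is preserved. Repeated splitting ends in triangles and 3-connected graphs. The latter are the \emph{3-connected components}, and their number does not depend on the choices made \cite{ht}.

Let $\beta_2$ be the number of blocks of $G$ that contain a cycle, and let $\beta_3$ be the total number of their 3-connected components.

\begin{algorithm}[ht]
\caption{Input Placement for Planar Consensus Networks}
\label{alg}
\begin{algorithmic}[1]
\State Place an input at an arbitrary node $r$.
\For{each block $F$ that contains a cycle}
\State Let $a$ be the node of $F$ nearest to $r$.
\State Place an input at a neighbor $b$ of $a$ in $F$.
\State \Call{Place}{$F,\{a,b\}$}
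\EndFor
\Procedure{Place}{$F,\{a,b\}$}
\If{$F$ is 3-connected}
\State Choose a face of $F$ containing the edge $ab$.
\State Place an input at a third node of that face.
\ElsIf{$F$ is not a triangle}
\State Choose a separating pair $T$ of $F$.
\State Choose a component $K$ of $F-T$ avoiding $a,b$.
\State Let $F_1,F_2$ be the pieces of the split $(K,T)$.
\State \Call{Place}{$F_1,\{a,b\}$}; \Call{Place}{$F_2,T$}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{example}
Algorithm~\ref{alg} places one input on a tree and two on a 2-connected outerplanar graph. It places three on a square grid of side at least three, which is a subdivision of a 3-connected graph. Attaching trees or subdividing edges changes none of these numbers.
\end{example}

\begin{theorem}
\label{th:alg}
For every connected planar graph $G$, Algorithm~\ref{alg} returns a set $S$ with $|S|\le1+\beta_2+\beta_3$ such that $(G,S)$ is stress-free. With all nodes measured, \eqref{eq:model} is then globally identifiable for every known $D$.
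\end{theorem}

\pf The count is immediate. The component $K$ in the algorithm exists because the adjacent nodes $a,b$ meet at most one component of $F-T$.

Let $S_F\subseteq V(F)\setminus\{a,b\}$ be the inputs placed by a call of \textsc{Place}. We show by induction that $(F,\{a,b\}\cup S_F)$ is stress-free and has every edge independent. For a triangle, this follows from Lemmas~\ref{le:basic} and~\ref{le:clique}. For a 3-connected graph, it is Theorem~\ref{th:three}. In the remaining case, $T$ is an edge of $F_1$ and so is independent by induction. Lemma~\ref{le:glue} then gives both assertions for $F$.

Now build $G$ from the node $r$ by adding one block at a time, each meeting the previous graph only in its node $a$ nearest to $r$. A bridge with input $a$ is stress-free by Lemma~\ref{le:basic}, and the other blocks were treated above. Since a single node is independent, Lemma~\ref{le:glue} applies at each addition. \done

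\section{A Necessary and Sufficient Condition}
\label{s:iff}

\subsection{Reductions}

We now drop the assumption of planarity. Call a split $(K,T)$ \emph{safe} if $K$ is free and at least one of the following holds: $|T|\le2$, or $T\subseteq S$, or $K$ has at least two components. A \emph{reduction} is a safe split with $|T|=\kappa$ and $K\cup T\ne V$. Both pieces of a reduction have fewer nodes than $G$.

\begin{lemma}
\label{le:safe}
For a safe split, $\kappa(G_1,S)$ and $\kappa(G_2,T)$ are at least $\kappa(G,S)$. If $(G,S)$ has no twin pair, then neither has $(G_1,S)$, nor $(G_2,T)$, nor any subdivision of $(G,S)$.
\end{lemma}

\pf Subsets of $K$ have the same neighborhoods in $G_2$ as in $G$, which proves both claims about $G_2$. If $U$ is free in $G_1$, then $N_{G_1}(U)$ equals $N_G(U)$ when $U$ misses $T$, and $N_G(U\cup K)$ otherwise. This gives the bound for $G_1$.

A twin pair of $G_1$ gives one of $G$ as follows. If neither set meets $T$, keep both. If exactly one meets $T$, add $K$ to it. If both meet $T$ and $|T|=2$, add $K$ to either. In the remaining case $K$ has at least two components; add one to $U_+$ and the others to $U_-$. Each component of $K$ is adjacent to all of $T$, so it supplies the connections made by the added edges.

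Finally, let one edge $ab$ be subdivided by a node $v$, and take a twin pair of the new graph. If $v$ is in neither set, then $a,b$ lie in opposite sets or both in neither, and the same pair works in $G$. Otherwise, say $v\in U_+$. If $U_+\ne\{v\}$, contract $v$ into a neighbor in $U_+$.

If $U_+=\{v\}$, we may assume $a\in U_-$. The set $U_+\cup U_-$ has a neighbor, which must be adjacent to $v$ and so can only be $b$. Thus in $G$ we have $N(U_-)=\{b\}$, and $b$ has two neighbors in $U_-$. Partition $U_-$ into two connected sets, each containing one of them. This is a twin pair of $G$. \done

We need one structural result. A \emph{tripod} on $v_1,v_2,v_3$ consists of two other nodes, three internally disjoint paths $P_1,P_2,P_3$ between them, and three disjoint paths $R_1,R_2,R_3$. The path $R_i$, which may be a single node, joins an interior node of $P_i$ to $v_i$ and otherwise avoids $P_1\cup P_2\cup P_3$. The tripod theorem of Robertson and Seymour \cite{rs}, in the form given in \cite[Sec.~3]{rst}, implies the following.
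\begin{itemize}
\item[(T)] If $|S|=\kappa=3$, then $(G,S)$ is circular planar or $G$ contains a tripod on $S$.
\end{itemize}

\begin{lemma}
\label{le:irred}
Let $(G,S)$ have no twin pair and no reduction, with $S\ne V$. Suppose $\kappa\le2$ or $|S|\le3$. Then either $n=|S|+1$, or $\kappa=3$ and $(G,S)$ is circular planar.
\end{lemma}

\pf Suppose first that $\kappa\le2$, and let $K$ be a connected free set with $\kappa$ neighbors. Since there is no reduction, $K\cup N(K)=V$. Hence $S\subseteq N(K)$, and $|S|\ge\kappa$ gives
\begin{equation}
N(K)=S,\qquad K=V\setminus S .
\label{eq:whole}
\end{equation}
Thus $|S|=\kappa$. If $\kappa\ge3$, the hypothesis gives $|S|=\kappa=3$.

\smallskip\noindent{\bf Step 1.}
A \emph{fork} consists of disjoint connected free sets $U_+,U_-$ and $|S|$ disjoint paths avoiding them. Each path $R_i$ joins a node $t_i$, adjacent to both sets, to an input. We show that there is no fork.

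Take a fork with $|U_+\cup U_-|$ as large as possible. Let $z\in N(U_+\cup U_-)$ be adjacent to $U_+$, say. If $z$ is on no path, it can be added to $U_+$. If $z\in R_i$ and $z\ne t_i$, the part of $R_i$ before $z$ can be moved into $U_-$, and $z$ becomes the new $t_i$. Both operations enlarge the fork. Hence $N(U_+\cup U_-)$ is exactly $T=\{t_1,\dots,t_{|S|}\}$.

If the two sets are joined by an edge, they form a twin pair. Otherwise they are components of $G-T$, each with neighborhood $T$. Then $(U_+\cup U_-,T)$ is a reduction unless $U_+\cup U_-\cup T=V$. In that event $T=S$, and $(U_+,T)$ is a reduction. Every case contradicts the hypothesis.

\smallskip\noindent{\bf Step 2.}
Let $|S|=3$. A tripod would give a fork: delete the first nodes of the $R_i$ from $P_1\cup P_2\cup P_3$, and take the two remaining components. So (T) shows that $(G,S)$ is circular planar.

If $|S|=1$, two neighbors of the input would give a fork. So the input has just one neighbor $c$. If $|S|=2$, two paths between the inputs with disjoint nonempty interiors would give a fork. By Menger's theorem, one node $c\notin S$ then meets all paths of length at least two between the inputs. In either case, a component of $G-S-c$ would have at most $|S|$ neighbors, contrary to \eqref{eq:whole}. Hence $V=S\cup\{c\}$. \done

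\subsection{The Twin Pair Criterion}

\begin{theorem}
\label{th:iff}
Let all nodes be measured.

(a) If $(G,S)$ has a twin pair, it is neither identifiable under subdivision nor stress-free.

(b) If $(G,S)$ has no twin pair, it is stress-free and identifiable under subdivision, provided that one of the following holds:
\begin{itemize}
\item[(i)] $|S|\le3$;
\item[(ii)] $(G,S)$ is circular planar;
\item[(iii)] every cycle contains an input or a node of degree two.
\end{itemize}
\end{theorem}

\noindent\emph{Proof of (a):} Let $r_+r_-$ be an edge with $r_\pm\in U_\pm$. We construct a network in which this edge never carries any flow.

\smallskip\noindent{\bf Step 1: The subdivision.}
Choose spanning trees of $U_\pm$ rooted at $r_\pm$, and an integer $h$ larger than their depths. Consider each edge that is neither a tree edge nor $r_+r_-$. At each of its ends that lies in a tree, insert nodes on the edge to extend that tree by a path down to depth $h$. If a tree node has degree one in $G$, subdivide its edge until it has depth $h$. Neither root has degree one, since both sets have a neighbor outside $U_+\cup U_-$.

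In the resulting graph $G'$, all leaves of both trees have depth $h$. Apart from $r_+r_-$, non-tree edges touch the trees only at that depth. Every node outside the trees is still adjacent to both or to neither.

\smallskip\noindent{\bf Step 2: An invariant subspace.}
For a tree node $v$, let $\rho_v$ be the fraction of the leaves of its tree that lie in the subtree rooted at $v$. Put $\psi_v=\pm\sqrt{\rho_v}$, with the sign of its tree. Let $\psi^j$ agree with $\psi$ at depth $j$ and vanish elsewhere. Then $\psi^0=e_{r_+}-e_{r_-}$.

Define a real symmetric matrix $A$, positive on the edges of $G'$ and zero on its non-edges. For a child $v$ of $p$, set $A_{pv}=\sqrt{\rho_v/\rho_p}$. For each node $z$ outside the trees, choose the entries on its edges to the trees so that $(A\psi^h)_z=0$. This is possible because $z$ sees both signs or neither. Put $1$ on all other edges. At a tree node $v$ of depth $j$, choose $A_{vv}$ so that $(A\psi^j)_v=0$, and set the other diagonal entries to zero.

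Since $\rho_p$ is the sum of $\rho_v$ over the children of $p$,
\[
A\psi^j=\psi^{j-1}+\psi^{j+1},\qquad \psi^{-1}=\psi^{h+1}=0 .
\]
The span $\mathcal N$ of the $\psi^j$ is therefore $A$-invariant, and its vectors vanish on $S$.

\smallskip\noindent{\bf Step 3: Weights and capacities.}
The largest eigenvalue $\lambda$ of $A$ is simple and has a positive eigenvector $\pi$. As $\pi\notin\mathcal N$, it is orthogonal to $\mathcal N$, so $\pi_{r_+}=\pi_{r_-}$. With $\Pi=\mathrm{diag}(\pi)$, put
\[
D=\Pi^2,\qquad L=\Pi(\lambda I-A)\Pi .
\]
Then $L$ is a Laplacian of $G'$ with positive weights. Since $\Pi^{-1}\psi^0$ is a multiple of $\psi^0$, the vector $(sD+L)^{-1}\psi^0$ lies in $\Pi^{-1}\mathcal N$ for $s>0$ and vanishes on $S$. Thus $(\psi^0)^\top X=0$. Increasing $w_{r_+r_-}$ adds a multiple of $\psi^0(\psi^0)^\top$ to $L$ and leaves $X$ unchanged.

Finally, eliminate the inserted nodes from $sD+L$ as in Lemma~\ref{le:glue}. The result is admissible for $G$ and has $\psi^0(\psi^0)^\top$ as a nonzero stress.

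\medskip\noindent\emph{Proof of (b):}
Each class is closed under subdivision, and Lemma~\ref{le:safe} shows that subdivision creates no twin pair. By Lemma~\ref{le:basic}, it suffices to prove that $(G,S)$ is stress-free. We use induction on $n$, the case $S=V$ being clear.

For any reduction, Lemmas~\ref{le:safe} and~\ref{le:clique} show that neither piece has a twin pair and that $T$ is independent in $(G_1,S)$. If each piece is in one of the three classes, induction and Lemma~\ref{le:glue} finish the proof.

\smallskip\noindent{\bf Case (i).}
Both pieces of a reduction have at most three inputs. If there is no reduction, apply Lemma~\ref{le:irred}, followed by Lemma~\ref{le:basic} or Theorem~\ref{th:three}.

\smallskip\noindent{\bf Case (ii).}
If $\kappa\ge3$, use Theorem~\ref{th:three}. Otherwise a reduction has $|T|\le2$, so $(G_2,T)$ is in class (i). The pair $(G_1,S)$ is circular planar, since an added edge can be drawn along a path through $K$. If there is no reduction, use Lemmas~\ref{le:irred} and~\ref{le:basic}.

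\smallskip\noindent{\bf Case (iii).}
If $\kappa=1$, a reduction gives a piece $G_1=G-K$ in class (iii) and a piece with one input. If none exists, Lemmas~\ref{le:irred} and~\ref{le:basic} apply. So let $\kappa\ge2$, in which case all edges are independent.

Let $\Delta$ be a stress, and let $v\notin S$ have exactly two neighbors $a,b$. Applying Lemmas~\ref{le:safe}, \ref{le:clique} and~\ref{le:glue} to the split $(\{v\},\{a,b\})$ shows that $\{a,b\}$ is independent. Substituting $x_v=-(M_{va}x_a+M_{vb}x_b)/M_{vv}$ into row $v$ of $\Delta x=0$ gives
\[
\Delta_{va}=\Delta_{vv}M_{va}/M_{vv}\longrightarrow0 .
\]
Hence $\Delta_{va}=0$, and likewise $\Delta_{vb}=0$. The support graph of $\Delta$ thus avoids all inputs and all nodes of degree two, so it is a forest. The row of any leaf of this forest would contradict the independence of its edge. Therefore $\Delta=0$. \done

\begin{corollary}
\label{co:minor}
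Let $|S|=k\le3$, and suppose the graph $G^+$ obtained by completing $S$ is $k$-connected. With all nodes measured, $(G,S)$ is identifiable under subdivision if and only if $G^+$ has no $K_{k+2}$ minor.
\end{corollary}

\pf A twin pair gives such a minor by Lemma~\ref{le:minor}. For the converse, we induct over pairs with $k$ inputs, $\kappa\ge k$ and no twin pair. By Lemma~\ref{le:safe}, the pieces of a reduction are again such pairs. The graph $G^+$ is contained in the union of $G_1^+$ and $G_2^+$ along the clique $T$. A complete minor of such a union is a minor of one of its two parts. If there is no reduction, Lemma~\ref{le:irred} shows that $n\le k+1$, or that $k=3$ and $G^+$ is planar. \done

For $k=1$, the corollary singles out exactly the trees studied in \cite{nck}. For $k=2$, it gives the series-parallel graphs.

\smallskip\noindent{\bf Remark:} For $|S|\le3$, the criterion can be tested in polynomial time. A pair has no twin pair if and only if neither piece of a reduction has one. One direction is Lemma~\ref{le:safe}, and the other follows from Theorem~\ref{th:iff} with Lemmas~\ref{le:clique} and~\ref{le:glue}. Reductions are found by trying all sets $T$ of size at most three. Each one shrinks both pieces and partitions the non-input nodes between them, so only polynomially many occur. A final piece passes exactly when it has at most one non-input node or is circular planar with $\kappa=3$.

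\subsection{Number of Sensors Needed}

The sibling rule of \cite{nck} can be combined with these results. Define the \emph{core} of $(G,S)$ by repeatedly deleting non-input leaves. The deleted nodes form trees hanging from the core. The non-input core nodes of degree two in $G$ form paths, and we call the maximal ones \emph{chains}. Place sensors at
\begin{enumerate}
\item every core node that is not on a chain;
\item one end node of each chain;
\item every non-core child of a core node, and all but one child of each non-core node that has children.
\end{enumerate}

\begin{prop}
\label{pr:sensors}
If $(G,S)$ is stress-free, these sensors determine every positive $W$, for every known $D$. Their number is $O(|S|+\ell+\gamma)$, where $\ell$ is the number of leaves and $\gamma=|E|-n+1$.
\end{prop}

\pf Suppressing the non-input nodes of degree two leaves a multigraph with $O(|S|+\ell+\gamma)$ nodes and edges. There is at most one sensor for each. For identifiability, it suffices to recover all rows $X_v$ of $X$.

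\smallskip\noindent{\bf Step 1: Chains.}
By Theorem~\ref{th:iff}(a), there is no twin pair. Let $K=\{v_1,\dots,v_q\}$ be a chain between the measured nodes $a$ and $b$, with its sensor at the neighbor $v_1$ of $a$. We have $a\ne b$, since otherwise cutting the chain in two gives a twin pair.

We claim that $T=\{a,b\}$ is independent. By Lemmas~\ref{le:safe}, \ref{le:clique} and~\ref{le:glue}, this can fail only if a free set $U$ of $G_1$ meets $T$ and has $N_{G_1}(U)\subseteq T$. Then $U\cup K$ has a single neighbor in $G$. Together with that neighbor, taken as the input, it induces a pair with no twin pair. This is a tree by Theorem~\ref{th:iff} and Corollary~\ref{co:minor}, which is impossible because $K$ is in the core.

The data therefore determine the coefficients in $X_{v_1}=\alpha X_a+\alpha'X_b$. Let $w_0,\dots,w_q$ be the weights along the path from $a$ to $b$. Elimination gives $1/\alpha=g_1/w_0$, where
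\[
g_j=d_{v_j}s+w_{j-1}+w_j-w_j^2/g_{j+1},
\]
and the last term is absent for $j=q$. The leading coefficient of $1/\alpha$ gives $w_0$. The constant term of $g_1$ at infinity gives $w_1$, and hence $g_2$. Continuing determines all weights, and then all rows, on the chain.

\smallskip\noindent{\bf Step 2: Hanging trees.}
This is the argument of \cite{nck} in the frequency domain. If $c$ is a non-core child of $v$, then $X_v=(1+\eta_c/w_{vc})X_c$, where
\begin{equation}
\eta_c=d_cs+\sum_{z\text{ child of }c}\frac{w_{cz}\eta_z}{w_{cz}+\eta_z}.
\label{eq:eta}
\end{equation}
If $X_v$ is known and $c$ is measured, the leading coefficient of the ratio gives $w_{vc}$, and then $\eta_c$. Once $\eta_c$ and the terms of its measured children are known, \eqref{eq:eta} gives the term of the unmeasured child $z$. The limit of that term is $w_{cz}$, which yields $\eta_z$ and $X_z$. Induction on depth completes the proof. \done

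\section{Examples}
\label{s:ex}

All examples in this section and the next have $D=I$.

\subsection{Identifiability without Controllability}

\begin{prop}
\label{pr:control}
For infinitely many $n$, there is a 3-connected planar graph that needs at least $(n-8)/3$ inputs to be controllable with unit weights. Its zero forcing sets are at least as large.
\end{prop}

\pf Take a plane triangulation with $p\ge5$ nodes. In each of its $2p-4$ faces, add a node joined to the three corners. The result is a triangulation with $n=3p-4$ nodes. Consider the vectors supported on the new nodes whose sum around each old node is zero. They satisfy $Lx=3x$ and form a space of dimension at least $p-4=(n-8)/3$. Controllability needs at least that many inputs. The same bound holds for zero forcing sets, since no eigenvector vanishes on such a set. \done

Theorem~\ref{th:three} identifies these networks from three inputs, although nearly a third of their modes, at least, cannot be excited.

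\subsection{Inputs and Sensors Cannot Both Be Few}

\begin{prop}
\label{pr:both}
For infinitely many $n$, there is a 3-connected planar graph on which every globally identifying placement excites or measures at least $(2n-4)/7$ nodes.
\end{prop}

\pf Start again from a triangulation with $p$ nodes. In each face $t_0t_1t_2$, add a triangle $z_0z_1z_2$ and the edges $t_iz_j$ with $i\ne j$. This gives a triangulation with $n=7p-12$ nodes and $2p-4=(2n-4)/7$ added triangles.

Suppose one added triangle has no input or sensor. Give its edges weight one. Give $t_iz_{i+1}$ weight $1$ and $t_iz_{i-1}$ weight $2$, with indices modulo three, and let $R$ be this circulant coupling matrix. After elimination of the $z_i$, these edges contribute
\[
3I-R\,[(s+6)I-\mathbf 1\mathbf 1^\top]^{-1}R^\top
\]
to the equations at the $t_i$. Exchanging the coupling weights $1$ and $2$ transposes $R$. Circulant matrices commute, so the contribution, and hence the measured response, is unchanged. \done

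\subsection{Sufficiency versus Necessity}

The necessity in Theorem~\ref{th:iff} concerns all subdivisions and capacities. A particular graph may be identifiable despite having a twin pair. The cycle $1,2,3,4$ with input $1$ has the twin pair $\{2\},\{3,4\}$. A stress for $sI+L$ vanishes at node $1$, and its rows $2$ and $4$ vanish because $X_3/X_2$ and $X_3/X_4$ are nonzero and tend to zero. So this cycle is globally identifiable. One subdivision turns it into a 5-cycle, in which unit weights hide the edge opposite the input.

\section{A Note on Nearly Planar Graphs}
\label{s:near}

We finally show that neither planarity nor 3-connectivity can be dropped from the three-input guarantee. We also show that the coefficients of $\beta_2$ and $\beta_3$ in Theorem~\ref{th:alg} cannot be lowered.

\begin{prop}
With all nodes measured, the following lower bounds hold for global identifiability.
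\begin{itemize}
\item[(a)] The graph $K_4$ needs three inputs.
\item[(b)] A union of triangles and copies of $K_4$ sharing one node, and otherwise disjoint, needs $\beta_2+\beta_3$ inputs.
\item[(c)] For every $m\ge2$, some 2-connected planar graph with $n=4m+2$ and $\beta_3=m$ needs $m$ inputs. One additional edge makes it 3-connected, and it still needs $m$ inputs.
\end{itemize}
\end{prop}

\pf Suppose two adjacent non-input nodes $u,v$ have the same other neighbors. With unit weights, symmetry gives $X_u=X_v$, so $w_{uv}$ is not identifiable. Every such pair of nodes must therefore contain an input. This proves (a). In (b), it forces one input in each triangle and two in each $K_4$, apart from the shared node.

For (c), take nodes $a_i,b_i$ for $0\le i\le m$ and $u_i,v_i$ for $1\le i\le m$. Let $F_i$ consist of the path $a_{i-1}b_{i-1}b_ia_i$, the edge $u_iv_i$, and all edges from $u_i$ and $v_i$ to that path. Each $F_i$ is planar and 3-connected. Their union is formed by gluing along single edges, so it is planar with $\beta_3=m$. Its only separating pairs are $\{a_i,b_i\}$ with $0<i<m$. Adding $a_0a_m$ therefore makes it 3-connected. With or without this edge, each pair $\{u_i,v_i\}$ must contain an input. \done

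\section{Conclusions}
\label{s:con}

With full measurement, three inputs on a face determine all positive weights of any 3-connected planar consensus network, even when many modes are uncontrollable. Decomposition along small cuts extends this guarantee to every connected planar graph with at most $1+\beta_2+\beta_3$ inputs. For up to three inputs on any connected graph, twin pairs are the only obstruction to identifiability under subdivision.

A twin pair is an obstruction for any number of inputs, but we have proved the converse only in the three classes of Theorem~\ref{th:iff}. Whether it always holds is open. Our limit argument also requires every node to have a positive capacity, so it does not cover differential-algebraic networks.

\end{document}
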